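# Finite Codimension Conditions and an Extremal Convex Set for the Linear Regularity of Split Feasibility Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Gao, Li and Yang established the bounded linear regularity property for split feasibility problems under relative interior and finite codimension conditions. We determine how far the relative interior condition on the target set can be relaxed to a quasi-relative interior condition. In every infinite-dimensional separable Banach space $Y$ we construct a single compact convex set $K$ with the following property. Let $T$ be any bounded linear operator of rank at least two from a Banach space into $Y$, and let $Q$ be any translate of $K$ that meets the range of $T$. Then the inclusion $Tx\in Q$ is linearly regular near some boundary point of its solution set if and only if the range has finite codimension and contains two points of $Q$. In that case it is globally linearly regular. Given any modulus, $K$ can be chosen so that even error bounds with that modulus fail whenever the range has infinite codimension and meets $Q$ in a set of dimension at least two. We deduce consequences for general split feasibility problems and for the worst-case rate of the CQ algorithm.

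**Keywords:** Linear regularity, Split feasibility problem, Finite codimension, Quasi-relative interior, Shadow boundary

## 1 Introduction

Given real normed linear spaces $X$ and $Y$, a bounded linear operator $T:X\to Y$, and nonempty closed convex sets $C\subseteq X$ and $Q\subseteq Y$, the split feasibility problem (SFP) asks for a point $x$ with
$$x\in C\quad\text{and}\quad Tx\in Q. \tag{1}$$
Its solution set $S:=C\cap T^{-1}Q$ is assumed to be nonempty, and we write $V:=\overline{\operatorname{span}}(C-C)$.

The problem goes back to Censor and Elfving [7] and is commonly solved by the CQ algorithm of Byrne [5]. Wang *et al.* [16] proved linear convergence of this algorithm in Hilbert spaces under the bounded linear regularity property, which is an estimate $\mathrm d(x,S)\le\gamma\,\mathrm d(Tx,Q)$ on each bounded subset of $C$. Sufficient conditions for such estimates were given in [6, 16], and for parameterized problems in [14]. Wang, Gao, Li and Yang [15] treated normed linear spaces by means of a relative version of the regularity condition in [4]. In particular, [15, Theorem 4.3(f)] gives the bounded linear regularity property when
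$$T(\operatorname{ri}C)\cap\operatorname{ri}Q\ne\emptyset\quad\text{and}\quad\overline{\operatorname{span}}\,Q\text{ has finite codimension}. \tag{2}$$

Many convex sets, including all infinite-dimensional compact ones, have empty relative interior. The usual substitute is the quasi-relative interior of Borwein and Lewis [3]. In Banach spaces, their argument and that of Robinson [12] show that (2) can be replaced by
$$T(\operatorname{ri}C)\cap\operatorname{qri}Q\ne\emptyset\quad\text{and}\quad TV\text{ has finite codimension} \tag{3}$$
(see Proposition 2.1). The condition on $TV$ is severe: if $Y$ is infinite dimensional, it excludes every finite-dimensional discretization. For familiar sets it is also far from necessary. If $Q$ is the Hilbert cube $\{y\in\ell_2:|y_i|\le 1/i\}$ and $T$ is the embedding of any coordinate subspace $C=X$, then $\mathrm d(x,S)=\mathrm d(Tx,Q)$. One might therefore expect every convex set to admit many regular problems beyond (3).

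The purpose of this paper is to show that this is false. In each infinite-dimensional separable Banach space $Y$ we construct one compact symmetric convex set $K$, with dense span, such that the following assertions hold for all Banach spaces $X$, all $T$ and all translates $Q$ of $K$.

- If $C=X$ and $T$ has rank at least two, then local linear regularity at a single boundary point of $S$ already implies (3), and is equivalent to global linear regularity (Theorem 4.1).
- If $C=X$, $\dim TS\ge2$ and the range of $T$ has infinite codimension, then an error bound with modulus $\omega$ fails at every point of the nonempty set $S\setminus\operatorname{ri}S$ (Theorem 4.2). Here $\omega$ is arbitrary but is fixed before $K$. One choice excludes all Hölder bounds.
- If $\dim TC\ge2$, $S\cap\operatorname{ri}C\ne\emptyset$ and $S\ne C$, then (3) is necessary and sufficient for the bounded linear regularity property (Theorem 4.3).

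Individual pairs of convex sets without linear regularity are well known (see, e.g., [1]). The difficulty here is that one set must serve for all operators. The closest precedent we know comes from Banach space geometry. Read [10] constructed a renorming of $c_0$ with no proximinal subspace of finite codimension at least two, and Rmoutil [11] showed that its norm-attaining functionals contain no plane; see also [8]. Thus every central plane section of the dual ball has a boundary point at which no nonzero weak\*-continuous functional supports the ball. This obstructs linear regularity on finite-dimensional central sections of dimension at least two. Our results also cover noncentral sections, operators of infinite rank with closed or nonclosed range, each individual boundary point, and nonlinear moduli.

Our construction is different from Read's. We build a tower of convex bodies, each projecting onto the preceding one, whose shadow boundaries contain no nonconstant Lipschitz curve. (Irregular shadow boundaries are a classical phenomenon; see [17].) An error bound along one plane then produces a new direction in the range of $T$ at every sufficiently high level of the tower. The Riesz–Schauder theorem converts these directions into finite codimension.

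Section 2 contains notation and the sufficiency of (3). The set $K$ is constructed in Sec. 3, where its key property is proved. The main results are derived in Sec. 4, and Sec. 5 concludes.

## 2 Notations and Preliminaries

We write $\mathbf B$ for the closed unit ball, and $\mathbf B(x,r)$ and $\mathbf U(x,r)$ for closed and open balls. The range of $T$ is $R(T)$. A linear subspace $M\subseteq Y$ has finite codimension if $\dim Y/M<\infty$.

Let $\Omega$ be a convex set. Its support function and its normal cone at $y$ are denoted by $\sigma_\Omega$ and $N_\Omega(y)$. Its dimension is that of its affine hull $\operatorname{aff}\Omega$, and $\operatorname{ri}\Omega$ is its interior relative to $\overline{\operatorname{aff}}\,\Omega$. A point $y\in\Omega$ belongs to $\operatorname{qri}\Omega$ if $\overline{\operatorname{cone}}(\Omega-y)$ is a linear subspace. If $N_\Omega(y)=\{0\}$, then this closed cone is the whole space, and so $y\in\operatorname{qri}\Omega$.

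A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(t)\ge t$ and $\lim_{t\downarrow0}\omega(t)=0$. Items (a)–(c) below are taken from [15, Definition 4.1].

**Definition 2.1.** *Let $\bar x\in S$. We say that SFP (1)*

(a) *has the linear regularity property on $\Omega\subseteq X$ if there is $\gamma>0$ such that $\mathrm d(x,S)\le\gamma\,\mathrm d(Tx,Q)$ for each $x\in C\cap\Omega$;*

(b) *has the bounded linear regularity property if* (a) *holds on every ball;*

(c) *has the local linear regularity property at $\bar x$ if* (a) *holds on some ball centered at $\bar x$;*

(d) *is $\omega$-regular at $\bar x$ if there are $r,\gamma>0$ such that*
$$\mathrm d(x,S)\le\gamma\,\omega\big(\gamma\,\mathrm d(Tx,Q)\big)\quad\text{for each }x\in C\cap\mathbf B(\bar x,r). \tag{4}$$

Clearly (c) implies (d). For $\omega(t)=t+1/\log(e+1/t)$, with $\omega(0)=0$, every local Hölder error bound implies (d).

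**Lemma 2.1.** *Let $y\in Q$, and let $w\in Y$ be annihilated by $N_Q(y)$. Then $\mathrm d(y+tw,Q)=o(t)$ as $t\downarrow0$.*

*Proof.* By the bipolar theorem, $w\in\overline{\operatorname{cone}}(Q-y)$. For $w'\in\operatorname{cone}(Q-y)$ and small $t>0$ we have $y+tw'\in Q$, and hence $\mathrm d(y+tw,Q)\le t\|w-w'\|$. □

The next lemma is a form of Robinson's estimate [12].

**Lemma 2.2.** *Let $x_0\in S\cap\operatorname{ri}C$, and let $H$ be a linear subspace containing $TV$ and $Q-Tx_0$. Suppose that, for some $\delta,\mu>0$,*
$$\delta\mathbf B\cap H\subseteq\mu T(\mathbf B\cap V)+Q-Tx_0. \tag{5}$$
*Then, after multiplying $\delta$ and $\mu$ by a suitable common positive factor,*
$$\mathrm d(x,S)\le\frac{\mathrm d(Tx,Q)}{\delta+\mathrm d(Tx,Q)}\,(\mu+\|x-x_0\|)\quad\text{for each }x\in C. \tag{6}$$

*Proof.* Translating $C$ and $Q$, we may assume that $x_0=0$. Since $0\in Q$, (5) persists when $\delta$ and $\mu$ are multiplied by a factor in $(0,1]$. Thus we may assume that $\mu\mathbf B\cap V\subseteq C$.

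Let $x\in C$ and $\varepsilon>\mathrm d(Tx,Q)$, and take $q\in Q$ with $\|Tx-q\|\le\varepsilon$. By (5), $\delta(Tx-q)/\varepsilon=q'-Tx'$ for some $q'\in Q$ and $x'\in\mu\mathbf B\cap V$. Hence $(\delta x+\varepsilon x')/(\delta+\varepsilon)\in S$, and its distance from $x$ is at most $\varepsilon(\mu+\|x\|)/(\delta+\varepsilon)$. Let $\varepsilon\downarrow\mathrm d(Tx,Q)$. □

Combining this with the finite-dimensional reduction of [3] gives the sufficiency of (3).

**Proposition 2.1.** *Let $X$ and $Y$ be Banach spaces, and let $TV$ have finite codimension. Suppose that $x_0\in\operatorname{ri}C$ and $Tx_0\in\operatorname{qri}Q$. Then (5) holds with $H:=TV+\overline{\operatorname{cone}}(Q-Tx_0)$, and SFP (1) has the bounded linear regularity property.*

*Proof.* Assume again that $x_0=0$. An operator range of finite codimension is closed, so $T:V\to TV$ is open. Let $\pi:Y\to Y/TV$ be the quotient map. The convex cone generated by $\pi Q$ is dense in the finite-dimensional space $\pi H$, and therefore equals it. Consequently there is a polytope $Q_0\subseteq Q$ such that $\pi Q_0$ is a neighborhood of $0$ in $\pi H$.

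For every sufficiently small $y\in H$ there is thus $q\in Q_0$ with $y-q\in TV$. These vectors $y-q$ are bounded, so (5) follows from the openness of $T:V\to TV$. Now apply Lemma 2.2. □

## 3 Construction of the Extremal Set

We use $|\cdot|$ for the maximum norm on $\mathbb R^n$ and the supremum norm on $\ell_\infty$, and $P_n$ for the projection onto the first $n$ coordinates.

A *round body* is a compact convex set $D=-D\subseteq\mathbb R^n$ with nonempty interior that is strictly convex and smooth. We use two standard facts about symmetric convex bodies (see, e.g., [13]). First, $D$ is strictly convex if and only if $\sigma_D$ is differentiable off the origin, and then $\nabla\sigma_D(a)$ is the unique maximizer of $\langle a,\cdot\rangle$ on $D$. Second, $D$ is smooth if and only if $\sigma_D$ is a strictly convex norm, that is, $\sigma_D^2$ is a strictly convex function.

We begin with a function of Weierstrass type.

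**Lemma 3.1.** *There is a continuous odd function $\varphi:\mathbb R^n\to\mathbb R$ such that $\varphi\circ c$ is not Lipschitz for any nonconstant Lipschitz curve $c$ in $\mathbb R^n$.*

*Proof.* Let $i(k)\in\{1,\dots,n\}$ be congruent to $k$ modulo $n$, and set
$$\varphi(y):=\sum_{k\ge1}4^{-k}\sin(k!\,y_{i(k)}).$$
Let $c$ be nonconstant with Lipschitz constant $\ell$. There are an interior parameter $t_0$ and an index $i$ such that $c_i'(t_0)$ exists and is nonzero. Hence there is $M>0$ such that, for all large $k$, the image of $[t_0,t_0+M/k!]$ under $c_i$ contains an interval of length $2\pi/k!$.

For large $k$ with $i(k)=i$, choose $s,t\in[t_0,t_0+M/k!]$ with $\sin(k!\,c_i(s))=1$ and $\sin(k!\,c_i(t))=-1$. Since $\sum_{j<k}4^{-j}j!=O(4^{-k}(k-1)!)$,
$$\varphi(c(s))-\varphi(c(t))\ge2\cdot4^{-k}-2\sum_{j>k}4^{-j}-\frac{\ell M}{k!}\sum_{j<k}4^{-j}j!=\Big(\frac43-o(1)\Big)4^{-k}.$$
As $|s-t|\le M/k!$ and $4^{-k}k!\to\infty$, the assertion follows. □

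**Lemma 3.2.** *Let $n\ge2$ and let $D\subseteq[-1,1]^n$ be a round body. There is a round body $D'\subseteq[-1,1]^{n+1}$ with $P_nD'=D$ whose shadow boundary*
$$\{y\in D':P_ny\in\operatorname{bd}D\}$$
*contains no nonconstant Lipschitz curve.*

*Proof.* With $\varphi$ as in Lemma 3.1, set $G:=\operatorname{co}\{(y,\varphi(y)):y\in\operatorname{bd}D\}$. This set is compact and symmetric, and $P_nG=D$. Its fiber over $y\in D$ is an interval $[f_-(y),f_+(y)]$, where $f_-$ is convex and $f_+$ is concave. Both functions equal $\varphi$ on $\operatorname{bd}D$, because each boundary point of $D$ is extreme.

Let $\|\cdot\|_D$ be the norm with unit ball $D$. The function $\psi(y):=1-\|y\|_D^2$ is strictly concave. Put
$$E:=\{(y,t):y\in D,\ f_-(y)-\psi(y)\le t\le f_+(y)+\psi(y)\}.$$
Then $E$ is a compact symmetric convex body with $P_nE=D$, and its fiber over $y\in\operatorname{bd}D$ is $\{\varphi(y)\}$. The midpoint of two distinct points of $E$ lies over $\operatorname{int}D$ and satisfies both inequalities strictly. Since $f_\pm$ are continuous on $\operatorname{int}D$, this midpoint is interior to $E$. Thus $E$ is strictly convex.

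To obtain smoothness, define a norm $q$ on $\mathbb R^n\times\mathbb R$ by
$$q(a,s)^2:=\tfrac12\sigma_E(a,s)^2+\tfrac12\sigma_D(a)^2+s^2.$$
The function $q^2$ is differentiable and strictly convex, so $q$ is the support function of a round body $D''$. Moreover, $q(a,0)=\sigma_D(a)$, which means that $P_nD''=D$.

Let $(y,t)\in D''$ with $y\in\operatorname{bd}D$, and choose $a\ne0$ with $\langle a,y\rangle=\sigma_D(a)$. The functional $(a,0)$ is maximized on $D''$ at $(y,t)$, and on $E$ at $(y,\varphi(y))$. Hence
$$t=\partial_sq(a,0)=\tfrac12\partial_s\sigma_E(a,0)=\tfrac12\varphi(y).$$
By Lemma 3.1, the shadow boundary of $D''$ contains no nonconstant Lipschitz curve. Rescaling the last coordinate gives $D'$. □

Starting from the Euclidean unit disc $D_2$, we apply Lemma 3.2 repeatedly to obtain round bodies $D_n\subseteq[-1,1]^n$. Set
$$D_\infty:=\{y\in\ell_\infty:P_ny\in D_n\text{ for each }n\ge2\}.$$
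This set is convex, symmetric and compact for coordinatewise convergence, and $P_nD_\infty=D_n$.

Call two vectors $u,v$ *$n$-independent* if $|su+tv|\ge\max\{|s|,|t|\}/n$ for all $s,t\in\mathbb R$. If $u,v\in\ell_\infty$ are linearly independent, then so are $P_ku,P_kv$ for some $k$. Hence, for all large $n$, their images under $P_{n-1}$ and under $P_n$ are $n$-independent.

**Lemma 3.3.** *For each $n\ge3$ there is $m_n\in(0,1]$ with the following property. Let $p,u,v\in\mathbb R^n$ be such that $p\pm u,\,p\pm v\in D_n$ and $P_{n-1}u,P_{n-1}v$ are $n$-independent. Then there are $\rho\ge0$ and $t\in[0,1/n]$ for which $y:=p+\rho(u+tv)$ satisfies*
$$P_{n-1}y\in D_{n-1}\quad\text{and}\quad|y-y'|\ge m_n\ \text{ for each }y'\in D_n. \tag{7}$$

*Proof.* Fix such a triple. The point $P_{n-1}p$ is the midpoint of two distinct points of $D_{n-1}$, so it is an interior point. The Minkowski functional $\nu$ of $D_{n-1}-P_{n-1}p$ is therefore Lipschitz, and it is positive off the origin. Hence
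$$y(t):=p+\frac{u+tv}{\nu(P_{n-1}(u+tv))},\qquad 0\le t\le1/n,$$
is a nonconstant Lipschitz curve lying over $\operatorname{bd}D_{n-1}$. By Lemma 3.2, some $y(t)$ is outside $D_n$.

Moving this point slightly toward $p$, we find $\rho$ and $t$ such that $p+\rho(u+tv)$ is outside $D_n$ and lies over $\operatorname{int}D_{n-1}$. The same $\rho$ and $t$ serve all nearby triples, with a common positive lower bound on the distance to $D_n$. The admissible triples form a compact set, so a finite subcover gives $m_n$. □

By compactness, strict convexity and smoothness, for each $n\ge2$ there is also $\eta_n>0$ such that
$$\Big\langle a,\frac{y+y'}2\Big\rangle\le\sigma_{D_n}(a)-\eta_n\quad\text{if }y,y'\in D_n,\ |y-y'|\ge\tfrac1n,\ |a|\ge\tfrac1n, \tag{8}$$
$$\sigma_{D_n}(a+a')\le\sigma_{D_n}(a)+\sigma_{D_n}(a')-\eta_n\quad\text{if }|a|,|a'|\le1\text{ and }a,a'\text{ are }n\text{-independent}. \tag{9}$$
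Put $m_1=m_2=\eta_1=1$, $\lambda_1:=2$ and $\lambda_{n+1}:=2n\lambda_n/m_n$. Then
$$\sum_{i\ge1}\frac1{\lambda_i}\le1\quad\text{and}\quad\frac{\lambda_n}{m_n}\sum_{i>n}\frac1{\lambda_i}\le\frac1n. \tag{10}$$

**From now on, $Y$ is an infinite-dimensional separable Banach space and $\omega$ is a fixed modulus.** Choose a biorthogonal system $(e_i,e_i^*)$ in $Y\times Y^*$ such that $\|e_i\|=1$ and the $e_i$ span a dense subspace [9, Proposition 1.f.3]. Let $\tau_1:=1/2$, and choose $\tau_n>0$ successively so small that
$$\tau_n\le\min\Big\{\frac{\tau_{n-1}}2,\frac1{\lambda_n},\frac{\eta_{n-1}}n\Big\}\quad\text{and}\quad\kappa_n\,\omega(n\tau_n)\le\frac{m_n}{n\lambda_n}, \tag{11}$$
where $\kappa_n:=\sum_{i<n}\|e_i^*\|/\tau_i\ge1$. Define injective bounded operators $J:\ell_\infty\to Y$ and $A:\ell_1\to Y$, and the set $K$, by
$$Jy:=\sum_i\tau_iy_ie_i,\qquad A\xi:=\sum_i\lambda_i\tau_i\xi_ie_i,\qquad K:=JD_\infty. \tag{12}$$
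Then $K$ is compact, convex and symmetric. The operator $A$ has dense range, and $K\subseteq A\mathbf B$ by (10).

**Proposition 3.1.** (i) *If $z$ lies strictly between two distinct points of $K$, then $N_K(z)=\{0\}$. In particular, $K$ has dense span.*

(ii) *For each $z\in K$, the cone $N_K(z)$ is contained in a line.*

*Proof.* To $g\in Y^*$ with $\|g\|\le1$ we associate $a:=(\tau_i\langle g,e_i\rangle)_i$. This correspondence is linear and injective, and $|a|\le1$. For $y\in D_\infty$,
$$|\langle g,Jy\rangle-\langle P_na,P_ny\rangle|\le2\tau_{n+1},\quad\text{and so}\quad|\sigma_K(g)-\sigma_{D_n}(P_na)|\le2\tau_{n+1}.$$
By (11), $\tau_{n+1}/\eta_n\to0$.

(i) Write $z=J(y+y')/2$ with distinct $y,y'\in D_\infty$. If $g\ne0$, then for large $n$ inequality (8) yields
$$\langle g,z\rangle\le\sigma_K(g)-\eta_n+4\tau_{n+1}<\sigma_K(g).$$

(ii) Let $g,g'$ be linearly independent and of norm at most one. For large $n$, (9) yields
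$$\sigma_K(g+g')\le\sigma_K(g)+\sigma_K(g')-\eta_n+6\tau_{n+1}<\sigma_K(g)+\sigma_K(g').$$
Hence $g$ and $g'$ have no common maximizer on $K$. □

We come to the key property of $K$. Its first assertion requires neither completeness of $X$ nor an interior point of $C$.

**Theorem 3.1.** *Let $X$ be a normed linear space, and let $Q=b+K$ with $b\in Y$. Suppose that $\dim TS\ge2$ and that SFP (1) is $\omega$-regular at a point $\bar x\in S$ lying in the closure of $(C\cap\operatorname{aff}S)\setminus S$. Then:*

(i) *$\overline{TV}$ has finite codimension;*

(ii) *if $V$ is complete and $\bar x\in\operatorname{ri}C$, then $TV$ is closed.*

*Proof.* Let $r$ and $\gamma$ be as in (4).

*Step 1: a plane crossing the boundary of $S$.* Choose $\tilde x\in(C\cap\operatorname{aff}S)\setminus S$ in $\mathbf U(\bar x,r)$. There is a finite subset of $S$, containing $\bar x$, whose affine hull $F$ contains $\tilde x$ and satisfies $\dim TF\ge2$. The convex set $S\cap F$ has nonempty interior in $F$. Choose a point $x_0$ of this interior in $\mathbf U(\bar x,r)$.

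Since $T\tilde x\notin Q$, we have $T\tilde x\ne Tx_0$. We can therefore choose $h:=\theta(\tilde x-x_0)$ with $\theta>0$, and $h'\in F-x_0$, such that $Th,Th'$ are linearly independent and $x_0\pm h,\,x_0\pm h'\in S$. By convexity,
$$x_0+\rho h\in\operatorname{int}_F(C\cap F)\cap\mathbf U(\bar x,r)\quad\text{for }0\le\rho<1/\theta. \tag{13}$$
As $J$ is injective, there are $p,u,v\in\ell_\infty$ with
$$Tx_0=b+Jp,\quad Th=Ju,\quad Th'=Jv,\quad p\pm u,\ p\pm v\in D_\infty.$$
The vectors $u$ and $v$ are linearly independent.

*Step 2: points with very small residual.* For all large $n$, Lemma 3.3 applies to $(P_np,P_nu,P_nv)$ and provides $\rho_n$ and $t_n$. Put
$$x_n:=x_0+\rho_n(h+t_nh'),\qquad y^n:=p+\rho_n(u+t_nv),$$
so that $Tx_n=b+Jy^n$.

Fix $i$ with $u_i\ne0$. Since $|y_i^n|\le1$ for $n>i$ and $t_n\to0$, the sequence $(\rho_n)$ is bounded. Hence there is $L>0$ such that $|y^n-y|\le L$ for all these $n$ and all $y\in D_\infty$. By (7), some $y\in D_\infty$ has the same first $n-1$ coordinates as $y^n$. Therefore
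$$\mathrm d(Tx_n,Q)\le L\sum_{i\ge n}\tau_i\le2L\tau_n. \tag{14}$$

Every cluster point $\rho$ of $(\rho_n)$ thus satisfies $T(x_0+\rho h)\in Q$. This forces $\rho<1/\theta$, because $T\tilde x\notin Q$. By (13), $x_n\in C\cap\mathbf B(\bar x,r)$ for all large $n$.

*Step 3: a new direction at each level.* For large $n$ we have $2L\gamma\le n$. By (4) and (14), there is $s_n\in S$ with
$$\|s_n-x_n\|\le2\gamma\,\omega(n\tau_n). \tag{15}$$
Write $T(s_n-x_n)=Jw^n$, where $y^n+w^n\in D_\infty$. Then $|w^n|\le L$, and $|P_nw^n|\ge m_n$ by (7). Applying $e_i^*$ to $Jw^n$ and using (11) and (15), we obtain
$$\sum_{i<n}|w^n_i|\le\kappa_n\|Jw^n\|\le\frac{2\gamma\|T\|\,m_n}{n\lambda_n}. \tag{16}$$
The right-hand side is eventually smaller than $m_n$. Hence there is $n_0$ such that $|w^n_n|\ge m_n$ for all $n\ge n_0$.

For $n\ge n_0$, define $z_n\in V$ and $\xi^n\in\ell_1$ by
$$z_n:=\frac{\lambda_n}{w^n_n}(s_n-x_n),\qquad\xi_i^n:=\frac{\lambda_nw_i^n}{\lambda_iw_n^n}.$$
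From (10), (11), (15) and (16),
$$Tz_n=A\xi^n,\qquad\|z_n\|\le\frac{2\gamma}n,\qquad\xi^n_n=1,\qquad\sum_{i\ne n}|\xi_i^n|\le\frac{2\gamma\|T\|+L}n. \tag{17}$$
For $n<n_0$, set $z_n:=0$ and $\xi^n:=0$.

*Step 4: proof of* (i). Let $W:\ell_1\to\ell_1$ be the bounded operator sending the $n$th unit vector to $\xi^n$. By (17), $W-I$ sends the unit vectors to a null sequence, and so is compact. By the Riesz–Schauder theorem, $R(W)$ is closed and has finite codimension. Since $A(R(W))\subseteq\overline{TV}$ and $A$ has dense range, (i) follows.

*Step 5: proof of* (ii). As $V$ is complete, there is a compact operator $Z:\ell_1\to V$ sending the $n$th unit vector to $z_n$, and $TZ=AW$. Let $\pi:V\to V/(V\cap\ker T)$ be the quotient map, and let $\widehat T$ be the injective operator with $\widehat T\pi=T|_V$.

The subspace $U:=A^{-1}(TV)$ contains $R(W)$, so $U=R(W)\oplus U_0$ with $\dim U_0<\infty$. By the open mapping theorem, each bounded subset of $U$ lies in $WB_1+B_0$ for some bounded sets $B_1\subseteq\ell_1$ and $B_0\subseteq U_0$. Since $\widehat T^{-1}AW=\pi Z$ is compact, the map $\widehat T^{-1}A$ takes bounded subsets of $U$ to relatively compact sets. Now $S-\bar x\subseteq V$ and $T(S-\bar x)\subseteq2K\subseteq A(2\mathbf B)$. It follows that
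$$\pi(S-\bar x)\ \text{is relatively compact}. \tag{18}$$

Choose $\varepsilon>0$ such that $\bar x+(2\varepsilon\mathbf B\cap V)\subseteq C\cap\mathbf B(\bar x,r)$. If $TV$ is not closed, then $\widehat T$ is not bounded below. There are then $v_j\in V$ with
$$\|v_j\|\le2\varepsilon,\qquad\|\pi v_j\|=\varepsilon,\qquad Tv_j\to0.$$
By (4), $\mathrm d(\bar x+v_j,S)\to0$. By (18), a subsequence of $(\pi v_j)$ converges. Its limit has norm $\varepsilon$ and lies in $\ker\widehat T=\{0\}$, a contradiction. □

## 4 Characterizations of the Linear Regularity Property

Throughout this section, $K\subseteq Y$ is the set defined in (12).

### 4.1 The Inclusion Problem

We first take $C=X$, so that (1) becomes
$$Tx\in Q. \tag{19}$$

**Theorem 4.1.** *Let $X$ be a Banach space, let $T$ have rank at least two, and let $Q$ be a translate of $K$ that meets $R(T)$. The following assertions are equivalent:*

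(a) *$R(T)$ has finite codimension and contains at least two points of $Q$;*

(b) *$\delta\mathbf B\subseteq\mu T\mathbf B+Q-z$ for some $\delta,\mu>0$ and $z\in R(T)\cap Q$;*

(c) *(19) has the linear regularity property on $X$;*

(d) *(19) has the bounded linear regularity property;*

(e) *(19) has the local linear regularity property at some point of $\operatorname{bd}S$.*

*Proof.* Suppose that (a) holds. By Proposition 3.1(i), there is $x_0\in S$ with $N_Q(Tx_0)=\{0\}$. Proposition 2.1 then applies with $H=Y$ and gives (b). Lemma 2.2 shows that (b) implies (d). Since $Q$ is bounded and $T\ne0$, we have $S\ne X$. Thus $\operatorname{bd}S\ne\emptyset$, and (d) implies (e).

Suppose that (e) holds at $\bar x$ with radius $r$, and put $M:=\overline{\operatorname{span}}(S-S)$. For $x\in S$, $v\in X$ and $t>0$ we have $\mathrm d(x+tv,S)\ge t\,\mathrm d(v,M)$. Hence Lemma 2.1 and the error bound give the implication
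$$\big[x\in S\cap\mathbf U(\bar x,r)\text{ and }N_Q(Tx)\text{ annihilates }Tv\big]\Longrightarrow v\in M. \tag{20}$$
By Proposition 3.1(ii) and the rank assumption, $N_Q(T\bar x)$ annihilates some $Tv\ne0$. By (20), $TS$ is not a singleton.

Choose $x'\in S$ with $Tx'\ne T\bar x$, and let $x\in\mathbf U(\bar x,r)$ lie strictly between $\bar x$ and $x'$. Then $N_Q(Tx)=\{0\}$, so (20) gives $M=X$. Thus $\operatorname{aff}S$ is dense in $X$, and consequently $\dim TS\ge2$. Moreover, $\bar x$ is in the closure of the open set $X\setminus S$, and hence in the closure of $\operatorname{aff}S\setminus S$. Theorem 3.1 now shows that $R(T)$ is closed and has finite codimension. This proves (a).

Since (c) implies (d), it remains to derive (c) from (a) and (b). Let $x_0\in S$ be such that (6) holds, let $x\in X$, and put $\varepsilon:=\mathrm d(Tx,Q)$. As $R(T)$ is closed, there is $c>0$, independent of $x$, with
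$$\mathrm d(x-x_0,\ker T)\le c\|Tx-Tx_0\|\le c(\varepsilon+\operatorname{diam}Q).$$
Adding an element of $\ker T$ to $x$ changes neither $\varepsilon$ nor $\mathrm d(x,S)$. Hence (6) yields
$$\mathrm d(x,S)\le\frac{\varepsilon(\mu+c\operatorname{diam}Q+c\varepsilon)}{\delta+\varepsilon}\le\Big(\frac{\mu+c\operatorname{diam}Q}{\delta}+c\Big)\varepsilon.$$
This is (c). □

**Theorem 4.2.** *Let $X$ be a Banach space and let $Q$ be a translate of $K$. Suppose that $\dim(R(T)\cap Q)\ge2$ and that $R(T)$ has infinite codimension. Then $S\setminus\operatorname{ri}S$ is nonempty, and (19) is not $\omega$-regular at any of its points.*

*Proof.* The set $TS$ is bounded and is not a singleton. Hence some line meets $S$ in a nondegenerate bounded segment, and the endpoints of this segment are not in $\operatorname{ri}S$.

Let $\bar x\in S\setminus\operatorname{ri}S$. If $S$ contained $\mathbf U(\bar x,r)\cap\operatorname{aff}S$ for some $r>0$, then, being closed, it would contain $\mathbf U(\bar x,r)\cap\overline{\operatorname{aff}}\,S$. Therefore $\bar x$ lies in the closure of $\operatorname{aff}S\setminus S$. By Theorem 3.1, $\omega$-regularity at $\bar x$ would force $R(T)$ to have finite codimension. □

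**Remark 4.1.** No compact convex set $Q$ with more than one point can avoid the exception for rank one. Take a unit functional $g$ that is nonconstant on $Q$, with maximizer $y_1$ and minimizer $y_2$. For $t>0$,
$$\mathrm d(y_1+t(y_1-y_2),Q)\ge t\langle g,y_1-y_2\rangle,$$
and the same holds beyond $y_2$. Thus the inclusion $t(y_1-y_2)\in Q-y_2$ is linearly regular on $\mathbb R$.

**Remark 4.2.** The relative regularity condition of [15, Definition 3.1] is (b) with $\delta\mathbf B\cap\overline{R(T)}$ in place of $\delta\mathbf B$. By the open mapping theorem, it holds at each $z\in R(T)\cap Q$ when $R(T)$ is closed. In [15, Corollary 4.1] it is combined with the bounded linear regularity of the pair $\{\overline{R(T)},Q\}$. Theorem 4.1, applied to embeddings, shows that for translates of $K$ this last assumption fails for *every* closed subspace of dimension at least two and infinite codimension that meets $Q$.

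In particular, the inclusion $y\in K$ is linearly regular on $Y$ with constant $1$, but it loses the bounded linear regularity property on every finite-dimensional subspace of dimension at least two.

### 4.2 The SFP

**Theorem 4.3.** *Let $X$ be a Banach space and let $Q$ be a translate of $K$. Suppose that $\dim TC\ge2$, $S\cap\operatorname{ri}C\ne\emptyset$ and $S\ne C$. Then SFP (1) has the bounded linear regularity property if and only if (3) holds.*

*Proof.* Sufficiency is Proposition 2.1. For necessity, join a point of $S\cap\operatorname{ri}C$ to a point of $C\setminus S$, and let $\bar x$ be the last point of this segment in $S$. Then $\bar x\in\operatorname{ri}C$.

Consider the inclusion $Tv\in Q-T\bar x$ on the Banach space $V$. Its solution set $S'$ contains $S-\bar x$ and coincides with it near $0$. Hence $0$ is a boundary point of $S'$ in $V$, and this inclusion has the local linear regularity property at $0$. By Theorem 4.1, $TV$ has finite codimension and there is $v\in S'$ with $Tv\ne0$. For small $t>0$ we have $\bar x+tv\in\operatorname{ri}C$, and $T(\bar x+tv)\in\operatorname{qri}Q$ by Proposition 3.1(i). □

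We can now say exactly when $\operatorname{ri}Q$ may be replaced by $\operatorname{qri}Q$ in (2). The sets in (b) below have dense span, so they satisfy the codimension requirement in (2).

**Corollary 4.1.** *Let $X$ be a Banach space, let $x_0\in\operatorname{ri}C$, and suppose that $\dim TC\ge2$. The following assertions are equivalent:*

(a) *SFP (1) has the bounded linear regularity property for every closed convex $Q$ with $T(\operatorname{ri}C)\cap\operatorname{qri}Q\ne\emptyset$;*

(b) *it has this property for $Q=Tx_0+sK$ for every $s>0$;*

(c) *$TV$ has finite codimension.*

*Proof.* Proposition 2.1 gives (c)⇒(a), and $N_K(0)=\{0\}$ gives (a)⇒(b). Under (b), choose $s$ so small that $TC\not\subseteq Q$, and apply Theorem 4.3 to $s^{-1}T$ and $s^{-1}Q$. □

The set $K$ is equally restrictive when it plays the role of $C$.

**Corollary 4.2.** *Let $T$ be a bounded linear operator from $Y$ into a normed linear space, let $C=K$, and let $Q$ be a closed affine subspace. Suppose that $\dim S\ge2$. If $T^{-1}Q$ has finite codimension, then the SFP has the linear regularity property on $K$. Otherwise it fails to be $\omega$-regular at some point of $S$.*

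*Proof.* Put $M:=T^{-1}Q$ and fix $y_0\in S$. We apply the results of Sec. 4.1 to the embedding of $M-y_0$ in $Y$ and the set $K-y_0$.

Suppose that $M$ has finite codimension. Theorem 4.1 gives $\mathrm d(x,S)\le\gamma\,\mathrm d(x,K)$ for $x\in M$. Hence $\mathrm d(y,S)\le(1+\gamma)\mathrm d(y,M)$ for $y\in K$. As functions of $y-y_0$, both $\mathrm d(y,M)$ and $\mathrm d(Ty,Q)$ induce norms on the finite-dimensional space $Y/(M-y_0)$. These norms are equivalent, which proves the first assertion.

Suppose now that the SFP is $\omega$-regular at each $\bar x\in S$. Let $x\in M$ be near $\bar x$, and let $y$ be a nearest point to $x$ in $K$. Then $\|y-\bar x\|\le2\|x-\bar x\|$. Applying (4) to $y$ gives
$$\mathrm d(x,S)\le\mathrm d(x,K)+\gamma\,\omega\big(\gamma\|T\|\,\mathrm d(x,K)\big).$$
Since $\omega(t)\ge t$, the associated inclusion is $\omega$-regular at every solution. By Theorem 4.2, $M$ has finite codimension. □

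Finally, let $X$ and $Y$ be Hilbert spaces, and let $\Pi_Q$ be the metric projection onto $Q$. The CQ algorithm for (19) is
$$x_{k+1}=x_k-sT^*(Tx_k-\Pi_QTx_k),\qquad 0<s<2/\|T\|^2. \tag{21}$$
The following alternative resembles the one for two subspaces in [2]. Here one fixed set works for all operators, and the slow case includes operators of finite rank.

**Corollary 4.3.** *Let $(\beta_k)_{k\ge1}$ be a positive null sequence, and construct $K$ for the modulus $\omega(t):=\inf_{k\ge1}(\beta_k+kt)$. Let $Q$ be a translate of $K$ with $\dim(R(T)\cap Q)\ge2$, and let $(x_k)$ be generated by (21).*

(i) *If $R(T)$ has finite codimension, then there is $\theta\in(0,1)$ such that $\mathrm d(x_k,S)\le\theta^k\mathrm d(x_0,S)$ for all $x_0$ and $k$.*

(ii) *Otherwise, for every $\bar x\in S\setminus\operatorname{ri}S$ and every $r>0$,*
$$\limsup_{k\to\infty}\ \frac1{\beta_k}\sup_{x_0\in\mathbf B(\bar x,r)}\mathrm d(x_k,S)=\infty.$$

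*Proof.* For $z\in S$ we have $\langle Tx_k-\Pi_QTx_k,Tx_k-Tz\rangle\ge\mathrm d(Tx_k,Q)^2$. Expanding $\|x_{k+1}-z\|^2$ gives
$$\mathrm d(x_{k+1},S)^2\le\mathrm d(x_k,S)^2-s(2-s\|T\|^2)\,\mathrm d(Tx_k,Q)^2.$$
Together with Theorem 4.1(c), this proves (i).

Since $\|I-sTT^*\|\le1$, the residuals $\mathrm d(Tx_k,Q)$ are nonincreasing. Hence $\|x_k-x_0\|\le ks\|T\|\,\mathrm d(Tx_0,Q)$. If the upper limit in (ii) were finite, there would be $c>0$ such that
$$\mathrm d(x_0,S)\le c\beta_k+ks\|T\|\,\mathrm d(Tx_0,Q)\quad\text{for all }k\ge1\text{ and }x_0\in\mathbf B(\bar x,r).$$
Taking the infimum over $k$ gives $\omega$-regularity at $\bar x$, contrary to Theorem 4.2. □

## 5 Conclusions

For Banach spaces with $Y$ separable and infinite dimensional, and for $\operatorname{ri}C\ne\emptyset$ and $\dim TC\ge2$, the relative interior of $Q$ in [15, Theorem 4.3(f)] can be replaced by the quasi-relative interior exactly when $TV$ has finite codimension. Translates and dilates of one compact convex set witness this for all $C$ and $T$ at once. For inclusions into translates of that set with $\dim TS\ge2$, either a global linear error bound holds or the error bound with the prescribed modulus fails on a bounded set. Thus, even in Hilbert spaces, a sufficient condition that goes beyond (3) in this setting must use more about $Q$ than compactness, symmetry, strict convexity, smoothness and a quasi-relative interior point.
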